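# Optimal δ-Correct Best-Arm Selection When the Simulation Seeds Can Be Chosen

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulation, an arm is a program that maps a random seed to an output, and the experimenter may choose the seed. Stratification, importance sampling and common random numbers all use this freedom, which the Kullback-Leibler lower bound for best-arm selection does not allow. We determine the exact asymptotic sample complexity of δ-correct selection over all ways of choosing seeds. The only assumption is a known bound on the $(1+\epsilon)^{th}$ moment of the outputs, or on their range. We prove a lower bound for every simulator and give one algorithm that attains it, as $\delta\to0$, on every measurable simulator. The optimal constant depends only on the output distributions, and for two arms it is a max-divergence. As the gap between two arms shrinks, the gain over independent sampling vanishes for $\epsilon<1$ and is unbounded for $\epsilon>1$. With no tail assumption, exponential decay of the probability of false selection is known to be impossible under independent sampling. We show that two batches of chosen seeds give super-exponential decay for every simulator with finite means, and that one batch cannot give exponential decay.

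## 1 Introduction

We consider algorithms that sequentially sample from $K$ unknown distributions, or arms, in order to select the one with the largest mean. An algorithm is *δ-correct* if it errs with probability at most $\delta$ on every instance in a given class. Among such algorithms we seek one that uses the fewest samples on average.

When samples are drawn independently, this problem is well understood. Following Chernoff (1959), Garivier and Kaufmann (2016) showed for exponential families that the optimal sample size at $\mu=(\mu_1,\dots,\mu_K)$ is asymptotic to $\log(1/\delta)/V(\mu)$, where
$$V(\mu)=\sup_{t\in\Sigma_K}\ \inf_{\nu\in \mathrm{Alt}(\mu)}\ \sum_a t_a\,\mathrm{KL}(\mu_a,\nu_a).\tag{1}$$
Here $\Sigma_K$ is the simplex, and $\mathrm{Alt}(\mu)$ consists of the instances in which the best arm of $\mu$ is sub-optimal. Agrawal, Juneja and Glynn (2020), henceforth AJG, proved the same for distributions on $[0,1]$ and for the heavy-tailed class
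$$\mathcal L=\{\eta:\ \mathbb E_\eta|X|^{1+\epsilon}\le B\}.$$
Degenne and Serré (2026) have since found the optimal constant for all dominated models.

Some restriction on the tails is needed. Without one, a δ-correct algorithm needs infinitely many samples on average. Even the exponential decay of the error probability that motivates ordinal optimization (Ho et al., 1992; Dai, 1996; Glynn and Juneja, 2004) cannot hold at all instances (Glynn and Juneja, 2018, Theorem 1).

A main application of these results is the selection of the best simulated system, and this is also where AJG expect moment bounds to be available. A simulator, however, offers more than independent samples. It is a function of its random input, and it can be run on any input we like. Variance reduction is built on this fact (Asmussen and Glynn, 2007). Thus (1) does not say how many *simulation runs* a guaranteed selection requires. We answer this question, with no smoothness assumption on the simulator and no restriction on the choice of inputs.

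**Contributions.** Our first contribution concerns arms about which nothing is known except that their means exist. δ-correctness remains impossible. However, a two-batch rule with $n$ runs selects a wrong arm with probability $e^{-\omega(n)}$ on every simulator (Theorem 3). No prescribed super-exponential rate is achievable, and no one-batch design achieves an exponential rate (Theorem 4).

Our **main contribution** is the exact complexity on $\mathcal L$ and on $[0,1]$. It is $\log(1/\delta)/W(\mu)$ to first order, where
$$W(\mu)=\sup_{q}\ \inf_{\nu\in \mathrm{Alt}(\mu)}\ \sum_a\int q_a\,\log^+\!\Big(\frac{d\mu_a}{d\nu_a}\Big)\,d\mu_a\tag{2}$$
and the supremum is over functions $q_a\ge0$ with $\sum_a\int q_a\,d\mu_a=1$. Compared with (1), the weights become functions and the log-likelihood ratio is replaced by its positive part. The lower bound (Theorem 5) holds for every simulator and every $\delta<1/2$, even for algorithms tailored to that simulator. A single algorithm attains it on all simulators (Theorem 9). In particular, the optimal constant does not depend on how the outputs are generated or on how the arms are coupled.

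We compute $W$ for two arms (Theorem 7) and for any number of bounded arms (Theorem 15). For two arms in $[0,1]$ whose means differ by $\Delta$, it equals $\log(1+\Delta)$. For Bernoulli arms with means $0.505$ and $0.495$, this gives $1/W\approx100$, against $1/V\approx20{,}000$. On $\mathcal L$ the gain has a transition at $\epsilon=1$ (Proposition 8).

The convergence is not uniform over simulators. At fixed $\delta$, the bound of AJG still holds for the worst simulator with given output distributions (Proposition 12). For two sufficiently smooth arms with a small gap, our lower bound is attained within 8% already at $\delta=0.05$ (Corollary 14).

Particular variance reduction methods have been studied for selection. These include common random numbers (Nelson and Matejcik, 1995; Saad et al., 2023), control variates (Nelson and Staum, 2006), and a fixed finite set of parametric strata (Russac et al., 2021). Our query model is that of randomized numerical integration, where lower bounds by random perturbation go back to Bakhvalov (1959). That literature gives worst-case and solvability results (Kunsch and Rudolf, 2019; Kunsch et al., 2019), asymptotics for smooth integrands (Plaskota et al., 2022), consistency for integrable ones (Hofstadler and Rudolf, 2023), and valid intervals for particular designs (Jain et al., 2026). To our knowledge, neither (2) nor Theorem 3 appears there.

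The closest idea comes from election auditing. Checking reported results, with sampling proportional to error bounds, costs the reciprocal of the margin rather than its square (Aslam et al., 2008; Stark, 2009). Proposition 13 adapts that audit, and $1/W$ is an analogue of the randomized certificate complexity of Aaronson (2008). Our dual functions have the form used by Honda and Takemura (2010) and AJG. Our stopping rule is a test by betting (see Waudby-Smith and Ramdas, 2024).

**Roadmap.** Section 2 gives the model and the results without tail assumptions. Section 3 contains the lower bound and its properties. Section 4 presents the optimal algorithm and discusses fixed $\delta$. Section 5 treats bounded supports. Proofs not given in the text are in the appendices.

## 2 Background and the Unrestricted Problem

Let $m(\eta)$ be the mean of $\eta$ and $\delta_x$ the unit mass at $x$. Put $[K]=\{1,\dots,K\}$, $p=1+\epsilon$ and $p'=1+1/\epsilon$. After rescaling the outputs, we take $B=1$. We use three classes $\mathcal H$. Each consists of the distributions $\eta$ on an interval $I$ that have a finite mean and satisfy $\int\psi\,d\eta\le1$:

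- $\mathcal A$, with $I=\mathbb R$ and $\psi=0$;
- $\mathcal L$, with $I=\mathbb R$ and $\psi(x)=|x|^p$;
- $\mathcal B$, with $I=[0,1]$ and $\psi=0$.

The seed space is $\Omega=[0,1)$ with Lebesgue measure. Every atomless standard probability space, such as $[0,1]^d$ or a stream of uniform variables, is isomorphic to it. For $N$ a power of two, the *cells of level $N$* are the $N$ dyadic intervals of length $1/N$.

A *simulator in $\mathcal H$* is a vector $f=(f_1,\dots,f_K)$ of Borel functions $f_a:\Omega\to I$ whose laws $\mu_a$ belong to $\mathcal H$ and have a unique largest mean. For the true simulator we label the best arm 1, and write $m_a=m(\mu_a)$ and $\Delta_j=m_1-m_j$. Then
$$\mathrm{Alt}(\mu)=\{\nu\in\mathcal H^K:\ m(\nu_j)>m(\nu_1)\text{ for some }j\}.$$

An algorithm has internal randomness $\xi$. At time $t$ it chooses an arm $A_t$ and a seed $U_t$, measurably in $\xi$ and the past, and observes $X_t=f_{A_t}(U_t)$. We call this a *query*. The algorithm stops at a time $\tau\le\infty$ and, if $\tau<\infty$, recommends an arm $\hat a$. It is *δ-correct on $\mathcal H$* if, for every simulator in $\mathcal H$, it stops and recommends a sub-optimal arm with probability at most $\delta$. Independent sampling is the case of fresh uniform seeds.

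The following lemma replaces the usual change-of-measure inequality.

**Lemma 1.** *Let $\nu\in\mathcal H^K$ have a unique best arm other than 1, and let $\int\psi\,d\nu_a<1$ for all $a$. Let $u_a:I\to[0,1]$ be Borel functions with $u_a\mu_a\le\nu_a$. Then every algorithm that is δ-correct on $\mathcal H$ satisfies*
$$\mathbb E_f\Big[\mathbf 1\{\tau<\infty,\ \hat a=1\}\prod_{t\le\tau}u_{A_t}(X_t)\Big]\le\delta .$$

The proof overwrites $f$ on a fine random set of seeds, so that its laws become close to $\nu$. The product bounds from below the probability that no query meets this set. A first consequence is that the obstruction of Bahadur and Savage (1956) persists.

**Corollary 2.** *If an algorithm is δ-correct on $\mathcal A$, then $\mathbb P_f(\tau<\infty)\le2\delta$ for every simulator $f$.*

*Proof.* Take $\nu_2=(1-\theta)\mu_2+\theta\delta_y$ with $y$ large, $\nu_a=\mu_a$ for $a\neq2$, and $u\equiv1-\theta$. Letting $\theta\to0$ gives $\mathbb P_f(\tau<\infty,\hat a=1)\le\delta$. The other recommendations have total probability at most $\delta$. ∎

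The obstruction to exponential decay does not persist. Consider the following estimator of $\int f$ for a single function $f$ and a budget $n\ge9$. Let $N$ be the largest power of two with $N\le\sqrt n$.

1. Query $\lfloor n/(3N)\rfloor$ independent uniform seeds in each cell $c$ of level $N$. Let $h_c$ be a median of the outputs. Relabel the cells so that $|h_1|\le\dots\le|h_N|$, and set
$$t_k=\frac1N\sum_{c\le k}|h_c|,\qquad w_c=e^{-t_{c-1}}-e^{-t_c}.$$
2. Query $\lfloor nw_c/3\rfloor+1$ new uniform seeds in cell $c$. Set $\sigma_c=1$ if at least half of these outputs have absolute value at least $|h_c|/2$. Otherwise set $\sigma_c=-1$.
3. Let $\hat k$ maximize $\sum_{c\le k}\sigma_cw_c$ over $0\le k\le N$. Return $\hat m_n=N^{-1}\sum_{c\le\hat k}h_c$.

This uses two batches and at most $n$ queries. The second batch checks whether the large values seen in the first can be reproduced, and the truncation level is chosen accordingly.

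**Theorem 3.** *For every integrable $f$ and every $e>0$,*
$$\frac1n\log\mathbb P\Big(\Big|\hat m_n-\int f\Big|>e\Big)\longrightarrow-\infty .$$
*Hence the rule that gives each arm the budget $\lfloor n/K\rfloor$ and selects the largest estimate satisfies $n^{-1}\log\mathbb P_f(\hat a\ne1)\to-\infty$ on every simulator in $\mathcal A$.*

So, for any $c>0$, a budget of $c\log(1/\delta)$ runs gives error probability $o(\delta)$ at every instance. With independent samples, such a guarantee requires $\omega(\log(1/\delta))$ samples (Glynn and Juneja, 2018, Theorem 1).

Theorem 3 is sharp in both the rate and the number of batches. Call a rule *one-batch* if its queries depend on $\xi$ alone. This covers any fixed stratified, importance sampling or randomized quasi-Monte Carlo design, followed by any estimator.

**Theorem 4.** *Let $K=2$, and consider any sequence of selection rules in which the $n$-th makes at most $n$ queries.*

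*(a) For every sequence $b_n\to\infty$, some simulator in $\mathcal A$ has error probability at least $e^{-nb_n}$ for infinitely many $n$.*

*(b) If the rules are one-batch, some simulator in $\mathcal A$ has $\limsup_n n^{-1}\log\mathbb P(\text{error})=0$.*

## 3 Lower Bound

From now on, $\mathcal H$ is $\mathcal L$ or $\mathcal B$. For a vector $F=(F_a)$ of functions on $I$, write $\langle F,\mu\rangle=\sum_a\int F_a\,d\mu_a$. Let $d\nu_a/d\mu_a$ be the density of the absolutely continuous part of $\nu_a$, and set
$$u^\nu_a=\min\{1,\,d\nu_a/d\mu_a\},\qquad \ell^\nu_a=\log(1/u_a^\nu)\in[0,\infty].$$
Up to $\mu_a$-null sets, $u^\nu_a$ is the largest $[0,1]$-valued function $u$ with $u\mu_a\le\nu_a$. With the convention $0\cdot\infty=0$, the precise form of (2) is
$$W(\mu)=\sup_{q\ge0,\ \langle q,\mu\rangle=1}\ \inf_{\nu\in\mathrm{Alt}(\mu)}\ \langle q\,\ell^\nu,\mu\rangle .\tag{3}$$
Taking each $q_a$ constant shows that $W(\mu)\ge V(\mu)$.

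**Theorem 5.** *Let $\delta<1/2$. For every algorithm that is δ-correct on $\mathcal H$ and every simulator $f$ in $\mathcal H$ with laws $\mu$,*
$$\mathbb E_f(\tau)\ \ge\ \frac{1-\delta}{W(\mu)}\,\log\frac{1-\delta}{\delta}.$$

This follows from Lemma 1 and Jensen's inequality, with $q$ derived from the occupation measure of the observed outputs. The details are in Appendix B.1.

### 3.1 The Dual Formulation

For $i\ne j$, a *certificate for $(i,j)$* is a vector $\varphi$ of functions that are non-negative on $I$ and have the form
$$\varphi_i(x)=c_i+\lambda x+\gamma_i\psi(x),\qquad \varphi_j(x)=c_j-\lambda x+\gamma_j\psi(x),\qquad \varphi_a=0\ \ (a\ne i,j),$$
with $\lambda,\gamma_i,\gamma_j\ge0$. Its *price* is $C(\varphi)=c_i+c_j+\gamma_i+\gamma_j$. By construction,
$$\langle\varphi,\nu\rangle\le C(\varphi)\quad\text{whenever }\nu\in\mathcal H^K\text{ and }m(\nu_j)\ge m(\nu_i).\tag{4}$$
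Evaluating at $x=0$ and $x=1$ shows that all five coefficients lie in $[0,C(\varphi)]$. The certificates of price at most 1 therefore form a compact convex subset of $\mathbb R^5$.

**Theorem 6.** *We have*
$$W(\mu)=\sup\ \min_{j\ne1}\ \Big\langle q\log\frac{r^j+\varphi^j}{q},\,\mu\Big\rangle .$$
*The supremum is over $q>0$ with $\langle q,\mu\rangle=1$, certificates $\varphi^j$ for $(1,j)$, and functions $r^j\ge0$ with $C(\varphi^j)+\langle r^j,\mu\rangle\le1$.*

Each ratio $(r^j+\varphi^j)/q$ is an importance sampling estimate. By (4), the quantity it estimates is at most 1 when arm $j$ is the best. Our algorithm multiplies such estimates.

### 3.2 Simplification of the Lower Bound and Comparison with Independent Sampling

For $\mathcal L$, let $s_a=1-\int|x|^pd\mu_a$ be the slack in the moment constraint, and let $z_j>0$ be the unique root of
$$z^{1/p'}\big[(z+s_1)^{1/p}+(z+s_j)^{1/p}\big]=\Delta_j .\tag{5}$$
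For $\mathcal B$, let $z_j=\Delta_j$.

**Theorem 7.** *For every $K$,*
$$\max_{j\ne1}\frac1{\log(1+z_j)}\ \le\ \frac1{W(\mu)}\ \le\ \sum_{j\ne1}\frac1{\log(1+z_j)} .$$
*For $K=2$, with $D_\infty(\eta,\kappa)=\log\operatorname{ess\,sup}d\eta/d\kappa$ denoting the max-divergence,*
$$W(\mu)=\log(1+z_2)=\inf_{\nu\in\mathrm{Alt}(\mu)}\max_a D_\infty(\mu_a,\nu_a)=\max_{C(\varphi)\le1}\log\langle\varphi,\mu\rangle .$$

In particular, $0<W(\mu)<\infty$. The dual formulas of AJG maximize the expectation of the logarithm of functions like $\varphi_a$. For two arms, choosing seeds moves the logarithm outside the expectation, so only the means and the $p$-th moments matter.

**Proposition 8.** *Let $\mathcal H=\mathcal L$ and $K=2$. Fix a non-degenerate $\mu_2$ with slack $s>0$, and let $\mu_1$ be its translate by $\Delta\downarrow0$. Then $W\sim(\Delta/2)^{p'}s^{-1/\epsilon}$. Moreover:*

*(a) if $\epsilon<1$, then $W/V\to1$;*

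*(b) if $\epsilon=1$, then $\limsup W/V\le1+2\,\mathrm{Var}(\mu_2)/s$;*

*(c) if $\epsilon>1$, then $W/V\ge c\,\Delta^{-(1-1/\epsilon)}$ for some $c>0$.*

By (a), when the known bound permits infinite variance, no choice of seeds improves on AJG to first order in this small-gap limit. By (c), a bound on any moment above the second makes the gain unbounded.

## 4 The Optimal Algorithm and its Guarantees

### 4.1 The Sampling Rule

For a function on $[K]\times\Omega$, let $\int$ denote the sum over arms of its integrals over $\Omega$. A *plan of level $N$* consists of a leader $i\in[K]$, a probability density $q$ on $[K]\times\Omega$, and, for each $j\ne i$, a certificate $\varphi^j$ for $(i,j)$ and a function $r^j$ on $[K]\times\Omega$. We require each $q_a$ and $r^j_a$ to be constant on the cells of level $N$, and
$$r^j\ge q/N,\qquad C(\varphi^j)+\int r^j\le1 .$$
Where $q_a(\omega)>0$, define $E_i=1$ and, for $j\ne i$,
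$$E_j(a,\omega,x)=\min\Big\{N,\ \frac{r^j_a(\omega)+\varphi^j_a(x)}{q_a(\omega)}\Big\}\in[1/N,N].$$
Let $\mu_{a,c}$ be the law of $f_a$ on cell $c$. The *growth rate* of the plan against arm $j$ is
$$G_j=\sum_{a,c}\frac{q_a(c)}N\int\log E_j(a,c,x)\,\mu_{a,c}(dx),$$
where terms with $q_a(c)=0$ are zero.

The algorithm $\mathbf{AL_S}$ runs in epochs $k=1,2,\dots$. In epoch $k$ it sets $N=2^k$ and does the following.

1. For each arm and each cell of level $N$, query $N^3$ independent uniform seeds. Let $\hat\mu_{a,c}$ be the empirical law of the outputs.
2. Define $\hat G_j$ as $G_j$ with $\hat\mu_{a,c}$ in place of $\mu_{a,c}$. Choose a plan of level $N$ that maximizes $\min_{j\ne i}\hat G_j$.
3. Make $N^5$ queries, drawing $(A_t,U_t)$ independently from $q$.

For each leader, step 2 maximizes a continuous concave function over a compact convex set of finite dimension. In particular, a maximizer can be chosen measurably. The sampling rule does not depend on $\delta$. The exponents are chosen to keep the proofs short.

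### 4.2 The Stopping Rule

Let $Z_j(T)$ be the sum of $\log E_j(A_t,U_t,X_t)$ over the queries $t\le T$ made in step 3, each under the plan then in force. Arm $j$ is *rejected* the first time that
$$Z_j(T)\ge\log(1/\delta).$$
The algorithm stops as soon as at least $K-1$ arms are rejected. It recommends the remaining arm, or any arm if none remains.

### 4.3 Theoretical Guarantees

**Theorem 9.** *Let $\mathcal H$ be $\mathcal L$ or $\mathcal B$. The algorithm $\mathbf{AL_S}$ is δ-correct on $\mathcal H$. For every simulator $f$ in $\mathcal H$ with laws $\mu$,*
$$\lim_{\delta\to0}\frac{\mathbb E_f(\tau)}{\log(1/\delta)}=\frac1{W(\mu)} .$$

**Proof of δ-correctness.** Consider a query in step 3. If the leader is arm 1, then $E_1=1$. Otherwise, by (4), the conditional mean of $E_1$ given the past is at most
$$\int r^1+\langle\varphi^1,\mu\rangle\le\int r^1+C(\varphi^1)\le1 .\tag{6}$$
Thus $e^{Z_1}$ is a non-negative super-martingale started at 1. By Ville's (1939) inequality, arm 1 is ever rejected with probability at most $\delta$. A wrong recommendation requires that it be rejected. ∎

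The sample complexity rests on two lemmas. The first says that fine plans approach the dual value. The second says that growth rates are estimated uniformly well, whatever the simulator.

**Lemma 10.** *Let $w<W(\mu)$. For all large $N$, some plan of level $N$ with leader 1 has $\min_{j\ne1}G_j>w$.*

**Lemma 11.** *In the epoch of level $N$, with probability at least $1-2KNe^{-2N}$, we have $|\hat G_j-G_j|\le4(\log N)/N$ for all plans and all $j$.*

Together they show that each $Z_j$ with $j\ne1$ eventually grows at rate at least $W(\mu)-o(1)$. Step 1 takes a vanishing fraction of the queries. Appendix C completes the proof.

### 4.4 Discussion on Fixed Confidence Levels

How small $\delta$ must be in Theorem 9 depends on how well $f$ is approximated by step functions. Some such dependence is unavoidable.

**Proposition 12.** *Let $\delta<1/2$. For every δ-correct algorithm and every $\mu\in\mathcal H^K$ with a unique best arm,*
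$$\sup\{\mathbb E_f(\tau):\ f\text{ has laws }\mu\}\ \ge\ \frac{1-2\delta}{V(\mu)}\log\frac{1-\delta}\delta .$$

So $1/V(\mu)$ is the optimal constant if the worst simulator is chosen after $\delta$, and $1/W(\mu)$ is the optimal constant for each fixed simulator.

When a good approximation of $f$ is available, the gain appears at every $\delta$. The approximation need not be trusted. Below, an algorithm that *abstains* makes no recommendation. Put $c_0=4p'(1+3^\epsilon)$ for $\mathcal L$ and $c_0=4$ for $\mathcal B$.

**Proposition 13.** *Given bounded Borel functions $h_a:\Omega\to I$ and $\rho\in(0,1]$, there is an algorithm that is δ-correct on all of $\mathcal H$ and has the following property. If $\sup_{a,\omega}|f_a-h_a|\le\rho$ and $c_0\rho<\min_{j\neq1}\Delta_j$, it recommends arm 1 after at most*
$$\sum_{j\ne1}\left\lceil\frac{\log(1/\delta)}{(1-c_0\rho/\Delta_j)\log(1+z_j)}\right\rceil$$
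*queries.*

**Corollary 14.** *Let $K=2$ and let $\mathcal F$ be a family of simulators in $\mathcal H$. For $\mathcal L$, assume that $\max(s_1,s_2)$ is bounded away from zero on $\mathcal F$. For $\mathcal B$, put $p'=1$. Suppose that a known rule, given $\rho\in(0,1]$, makes $O(\rho^{-\beta})$ queries and returns $h$ as in Proposition 13, with $\sup|f_a-h_a|\le\rho$ whenever $f\in\mathcal F$. If $0<\beta<p'$, then for each fixed $\delta$ some algorithm is δ-correct on all of $\mathcal H$ and satisfies*
$$\tau\le(1+o(1))\,\frac{\log(1/\delta)}{W(\mu)}\qquad\text{as }\Delta_2\to0\text{ in }\mathcal F .$$

For a Hölder ball of smoothness $\alpha$ on $[0,1]^d$, piecewise polynomial interpolation gives $\beta=d/\alpha$. At $\delta=0.05$, the limiting ratio of this upper bound to the lower bound of Theorem 5 is $\log20/(0.95\log19)<1.08$.

## 5 Discussion on Arms with Bounded Support

For $\mathcal B$, the optimal importance sampling densities are explicit for every $K$. The best arm is sampled in proportion to $f_1$, and each other arm in proportion to $1-f_j$.

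**Theorem 15.** *For $\mathcal H=\mathcal B$,*
$$W(\mu)=\sup_{t\in\Sigma_K}\ \min_{j\ne1}\ \inf_{m_j<x<m_1}\Big\{t_1\log\frac{m_1}{x}+t_j\log\frac{1-m_j}{1-x}\Big\}.$$

Thus the complexity depends on the arms only through their means. By Theorem 7, $1/W(\mu)\le2\sum_{j\ne1}\Delta_j^{-1}$. Under independent sampling, the corresponding constant is of order $\sum_{j\ne1}\Delta_j^{-2}$ for Bernoulli arms with means away from 0 and 1.

## 6 Conclusions

We determined the first-order cost of δ-correct selection of the best simulated system under a moment or range bound. The constant $W(\mu)$ limits every variance reduction method that treats the simulator as a black box, and one algorithm reaches it. Without a bound, guarantees remain impossible, but two batches make the error probability decay super-exponentially.

We have not tuned $\mathbf{AL_S}$, and its dyadic cells will be slow to approximate a high-dimensional simulator. Its δ-correctness uses only (6), so any regression method may supply $q$ and $r^j$. Our sharp result at fixed $\delta$ is limited to two arms. The complexity between the regimes of Proposition 12 and Corollary 14 remains open.

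## Appendix A. Proofs from Section 2

### A.1 Proof of Lemma 1

Write $\nu_a=u_a\mu_a+\alpha_a\kappa_a$, where $\alpha_a=\int(1-u_a)\,d\mu_a$ and $\kappa_a$ is a probability measure on $I$. For each arm $a$ and each cell $c$ of level $N$, draw $R_{a,c}$ uniformly on $(0,1)$ and $Y_{a,c}$ from $\kappa_a$. All these variables are independent of one another and of $\xi$. For $\omega\in c$, define
$$g_a(\omega)=\begin{cases}f_a(\omega)&\text{if }R_{a,c}\le u_a(f_a(\omega)),\\ Y_{a,c}&\text{otherwise.}\end{cases}$$

For $F\in L^1(\nu_a)$, the random variable $\int F(g_a)\,d\omega$ has mean $\int F\,d\nu_a$. If $|F|\le M$, it is a sum of $N$ independent terms bounded by $M/N$, so its variance is at most $M^2/N$. Truncating a general $F$ at $M$ causes an expected absolute error of at most $\int_{|F|>M}|F|\,d\nu_a$, uniformly in $N$. Hence $\int F(g_a)\,d\omega\to\int F\,d\nu_a$ in probability as $N\to\infty$.

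Apply this to $F(x)=x$ and $F=\psi$. With probability $1-o(1)$, $g$ is a simulator in $\mathcal H$ whose best arm is not 1. So the probability, over $g$ and $\xi$, that the run on $g$ stops and recommends 1 is at most $\delta+o(1)$.

Now fix $\xi$ such that the run on $f$ stops and recommends 1. The run on $g$ is identical if $R_{A_t,c_t}\le u_{A_t}(X_t)$ for all $t\le\tau$, where $c_t$ is the cell of $U_t$. This event has probability
$$\prod_{(a,c)\text{ queried}}\ \min_{t:(A_t,c_t)=(a,c)}u_a(X_t)\ \ge\ \prod_{t\le\tau}u_{A_t}(X_t).$$
Integrate over $\xi$ and let $N\to\infty$. ∎

### A.2 Proof of Theorem 3

**A likely event.** Let $b_c$ be the average of $f$ on cell $c$, and let $d_c$ be the average of $|f-b_c|$ there. We regard quantities indexed by cells as step functions on $\Omega$. By martingale convergence, $e_n:=\|f-b\|_1\to0$. For large $n$, put
$$\theta=\sqrt{e_n}+1/n,\qquad \kappa=(\log(1/\theta))^{-1/2},\qquad \rho_c=d_c/\theta .$$
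Then $\|\rho\|_1\to0$, $\kappa\to0$, and $\kappa\log(4\theta)\to-\infty$.

Say that an output from cell $c$ *deviates* if it differs from $b_c$ by more than $\rho_c$. By Markov's inequality this has probability at most $\theta$. Call a cell *bad* in a batch if at least half of its outputs in that batch deviate. With $l$ outputs, this has probability at most $(4\theta)^{l/2}$.

Let $\mathcal E_n$ be the event that at most $\kappa N$ cells are bad in the first batch, and that the cells bad in the second have total weight $\sum w_c\le\kappa$. Take a union bound over sets of cells, conditioning on the first batch to treat the second. This gives
$$\mathbb P(\mathcal E_n^c)\le2^N\Big[(4\theta)^{\kappa N\lfloor n/(3N)\rfloor/2}+(4\theta)^{\kappa n/6}\Big].$$
Since $N\le\sqrt n$, we get $n^{-1}\log\mathbb P(\mathcal E_n^c)\to-\infty$. It remains to show that $\hat m_n\to\int f$ along an arbitrary sequence of outcomes in $\mathcal E_n$. Fix such a sequence.

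**A good truncation level exists.** Let $D$ be the union of the cells that are bad in the first batch. Outside $D$ we have $|h-b|\le\rho$. Let $S$ be the union of the cells outside $D$ with $\rho_c\le|b_c|/4$. Since $|D|\le\kappa$,
$$\int_{S^c}|f|\le\int_D|f|+e_n+4\|\rho\|_1\to0,\qquad \int_S|h-f|\le\|\rho\|_1+e_n\to0 .$$
Thus $h\mathbf 1_S\to f$ in $L^1$, and these functions are uniformly integrable.

Let $S^*=\{|h|\le\kappa^{-1/2}\}$. It consists of the first $k^*$ cells, for some $k^*$. Uniform integrability gives $\int_{S\setminus S^*}|h|\to0$. Outside $S\cup D$ we have $|h|\le5\rho$, so
$$\int_{S^*\setminus S}|h|\le\kappa^{1/2}+5\|\rho\|_1\to0 .$$
Therefore $h\mathbf 1_{S^*}\to f$ in $L^1$, and $t_{k^*}\to\|f\|_1$.

**The second batch finds it.** Put $\sigma^*_c=1$ for $c\le k^*$ and $\sigma_c^*=-1$ otherwise. We claim that the cells with $\sigma_c\ne\sigma_c^*$ have total weight $\zeta_n\to0$.

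Since $w_c\le|h_c|/N$, the cells in $S\triangle S^*$ have vanishing weight. So do the cells that are bad in the second batch. In any other cell, more than half of the new outputs do not deviate, and there are two cases.

- If the cell lies in $S\cap S^*$, these outputs have absolute value at least $3|b_c|/4\ge3|h_c|/5$. Hence $\sigma_c=1=\sigma_c^*$.
- If it lies outside $S\cup S^*$ and $\sigma_c=1$, some non-deviating output has absolute value at least $|h_c|/2$. Hence $|h_c|\le2(|b_c|+\rho_c)$. Such cells have total weight at most $2\int_{S^c}(|b|+\rho)\to0$.

This proves the claim. Now
$$\sum_{c\le k}\sigma_c^*w_c=\sum_{c\le k^*}w_c-|e^{-t_k}-e^{-t_{k^*}}|,$$
and replacing $\sigma^*$ by $\sigma$ changes the left side by at most $2\zeta_n$. The choice of $\hat k$ gives $|e^{-t_{\hat k}}-e^{-t_{k^*}}|\le4\zeta_n$. As $t_{k^*}$ is bounded, $t_{\hat k}-t_{k^*}\to0$. Finally, $|\hat m_n-\int_{S^*}h|\le|t_{\hat k}-t_{k^*}|$, so $\hat m_n\to\int f$.

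The statement on selection follows by a union bound over the arms. ∎

### A.3 Proof of Theorem 4

If the error probability fails to tend to zero at some simulator, that simulator proves both claims. So assume that it tends to zero at every simulator. We fix $f_2\equiv1$ and construct $f_1\ge0$ with mean $1/2$. In this proof, selecting arm 1 is therefore the error.

Let $M_{g,n}(A)$ be the expected number of queries to arm 1 with seed in $A$, when $f_1=g$ and the budget is $n$. For one-batch rules it does not depend on $g$.

Start from $f^0=0$. Suppose that for $i<k$ we have bounded functions $f^i$ and budgets $n_i$, such that the $n_i$-th rule selects arm 1 on $f^i$ with probability $\pi_i>0$. Put
$$\beta=2^{-k-2},\qquad \zeta_k=\min\Big\{2^{-k-1},\frac1{k\log(1/\beta)}\Big\},\qquad M'=\sum_{i<k}M_{f^i,n_i}/\pi_i .$$
Split $[2^{-k},2^{-k+1})$ into at least $(M'(\Omega)+1)/\zeta_k$ intervals. One of them, $J_k$, has $M'(J_k)\le\zeta_k$. In the one-batch case, apply the pigeonhole principle to $M'+M_{g,n}/n$ for each $n$. We can then also require that $M_{g,n}(J_k)\le\zeta_kn$ for infinitely many $n$, and we consider only these $n$.

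The function $g=f^{k-1}+(2/|J_k|)\mathbf 1_{J_k}$ has mean at least 2. So for large $n$ the rule selects arm 1 on $g$ with probability at least $1/2$. Let $Y$ be the number of its queries to arm 1 in $J_k$.

Split $J_k$ into $R$ equal intervals. In each, keep a cyclic arc of relative length $\beta$ with an independent uniform starting point. Let $D$ be the union of the arcs, and set
$$f^k=f^{k-1}+(2/|J_k|)\mathbf 1_D .$$
The runs on $f^k$ and $g$ coincide if all $Y$ seeds lie in $D$. As $R\to\infty$, distinct seeds fall in distinct intervals. So, given $\xi$, the lower limit of the probability of this event is at least $\beta^Y$. By Fatou's lemma, some $R$ and some realization of $D$ give
$$\pi_k\ge\tfrac12\,\mathbb E_g\big[\mathbf 1\{\hat a=1\}\beta^Y\big].$$

In case (a), $Y\le n$, so $\pi_k\ge\beta^n/4\ge2e^{-nb_n}$ for large $n$. In case (b), $\mathbb P(Y\le4\zeta_kn)\ge3/4$, so $\pi_k\ge e^{-4n/k}/8$. Fix such an $n=n_k>n_{k-1}$.

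Let $f_1=\lim_kf^k$. Its mean is $\sum_k2^{-k-1}=1/2$, and it differs from $f^k$ only on $\bigcup_{l>k}J_l$. The run on $f^k$ with budget $n_k$ queries arm 1 in this set with probability at most $\pi_k\sum_{l>k}\zeta_l\le\pi_k/2$. Hence the error probability on $f$ with budget $n_k$ is at least $\pi_k/2$. Both claims follow. ∎

## Appendix B. Proofs from Section 3

We begin with a perturbation. Let $\nu\in\mathcal H^K$ satisfy $m(\nu_j)\ge m(\nu_1)$ for some $j\ne1$. Choose a best arm $j^*\ne1$ of $\nu$. Put $\nu^\theta_a=(1-\theta)\nu_a+\theta\delta_{x_a}$, where $x_{j^*}=1/2$ and $x_a=0$ otherwise. Then $\nu^\theta$ satisfies the hypotheses of Lemma 1, and
$$\ell^{\nu^\theta}\le\ell^\nu-\log(1-\theta).$$
Hence the infimum in (3) is unchanged if ties with arm 1 are allowed. It is also unchanged if it is restricted to the alternatives of Lemma 1. The same holds for the infimum of max-divergences in Theorem 7.

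### B.1 Proof of Theorem 5

Assume $T=\mathbb E_f(\tau)<\infty$. Define measures on $I$ by
$$M_a(D)=\mathbb E_f\sum_{t\le\tau}\mathbf 1\{A_t=a,\ X_t\in D\}.$$
Write $M_a=\tilde q_a\mu_a+M_a^\perp$, where $M_a^\perp$ is carried by a $\mu_a$-null Borel set $D_a$. Then $\langle\tilde q,\mu\rangle\le T$.

Let $\nu$ be as in Lemma 1, and choose the version of $u^\nu_a$ that equals 1 on $D_a$. The sum $S=\sum_{t\le\tau}\ell^\nu_{A_t}(X_t)$ then has mean $\langle\tilde q\,\ell^\nu,\mu\rangle$. Put $\pi=\mathbb P_f(\hat a=1)\ge1-\delta$. By Lemma 1 and Jensen's inequality,
$$\delta\ge\mathbb E_f\big[\mathbf 1\{\hat a=1\}e^{-S}\big]\ge\pi\exp(-\mathbb E_f(S)/\pi).$$
Therefore
$$\langle\tilde q\,\ell^\nu,\mu\rangle\ge\pi\log\frac\pi\delta\ge(1-\delta)\log\frac{1-\delta}\delta .$$
In particular $T>0$. Adding a non-negative constant to $\tilde q/T$ gives $q$ with $\langle q,\mu\rangle=1$ and $\tilde q\le Tq$. This $q$ does not depend on $\nu$. Taking the infimum over $\nu$ shows that $TW(\mu)$ is at least the right side. ∎

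### B.2 Proof of Theorem 6

**The supremum is at most $W$.** Let $m(\nu_j)>m(\nu_1)$ and $\langle q\ell^\nu,\mu\rangle<\infty$. By $\log y\le y-1$ and (4),
$$\Big\langle q\log\frac{r^j+\varphi^j}q,\mu\Big\rangle-\langle q\ell^\nu,\mu\rangle\le\langle u^\nu(r^j+\varphi^j),\mu\rangle-1\le\langle r^j,\mu\rangle+\langle\varphi^j,\nu\rangle-1\le0 .$$

**The supremum is at least $W$.** Replacing $q$ by $(1-\theta)q+\theta/K$ shows that (3) may be restricted to $q>0$. Fix such a $q$ and an arm $j\ne1$.

For $a\in\{1,j\}$, consider Borel functions $v_a:I\to(0,1]$ and finitely supported non-negative measures $\pi_a$ on $I$, subject to
$$F:=\sum_{a\in\{1,j\}}\int q_a\log(1/v_a)\,d\mu_a<\infty .$$
These choices form a convex set, on which $F$ is convex and non-negative. Put $\nu_a=v_a\mu_a+\pi_a$. For $\zeta\in\mathbb R^5$, let $P(\zeta)$ be the infimum of $F$ under the constraints
$$\nu_1(I)=1+\zeta_1,\qquad \nu_j(I)=1+\zeta_2,$$
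$$\int\psi\,d\nu_1\le1+\zeta_3,\qquad \int\psi\,d\nu_j\le1+\zeta_4,\qquad \int x\,d(\nu_1-\nu_j)\le\zeta_5 .$$

The function $P$ is convex and non-negative. It is finite near 0: take $v_1=v_j$ equal to a small constant, and put $\pi_1$ at 0 and $\pi_j$ at $1/2$. A point feasible for $\zeta=0$, completed by $\nu_a=\mu_a$ on the other arms, is an alternative with ties allowed, and it satisfies $\ell_a^\nu\le\log(1/v_a)$. Hence
$$P(0)\ge\inf_{\nu\in\mathrm{Alt}(\mu)}\langle q\ell^\nu,\mu\rangle .$$

Let $-(c_1,c_j,\gamma_1,\gamma_j,\lambda)$ be a subgradient of $P$ at 0. Since $P$ is non-increasing in its last three arguments, $\gamma_1,\gamma_j,\lambda\ge0$. Define $\varphi$ with these coefficients. The subgradient inequality gives, for every choice of $(v,\pi)$,
$$F+\langle\varphi,\nu\rangle-C(\varphi)\ge P(0).$$
Taking $\pi_a$ to be a large point mass shows that $\varphi\ge0$ on $I$. So $\varphi$ is a certificate.

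Next take $\pi=0$ and $v=\min\{1,q/\varphi\}$. This is allowed because $q\log^+(\varphi/q)\le\varphi$. We obtain
$$\langle q\log^+(\varphi/q),\mu\rangle+\langle\min(q,\varphi),\mu\rangle-C(\varphi)\ge P(0).$$
Put $r=(q-\varphi)^+$ on all arms, and
$$Z=C(\varphi)+\langle r,\mu\rangle=C(\varphi)+1-\langle\min(q,\varphi),\mu\rangle .$$
Then $Z>0$, since $C(\varphi)=0$ forces $\varphi=0$ and $r=q$. The pair $(r/Z,\varphi/Z)$ is feasible in Theorem 6. Its value is $\langle q\log^+(\varphi/q),\mu\rangle-\log Z$, which is at least $P(0)$ because $-\log Z\ge1-Z$. ∎

### B.3 Proof of Theorem 7

Fix $j\neq1$ and write $z=z_j$. For $\mathcal L$, put $y_a=(1+s_a/z)^{1/p}\ge1$ for $a\in\{1,j\}$. Then (5) reads $z(y_1+y_j)=\Delta_j$. Define
$$\varphi_1(x)=\frac{y_1}{p'}+x+\frac{|x|^p}{p\,y_1^{p-1}},\qquad \varphi_j(x)=\frac{y_j}{p'}-x+\frac{|x|^p}{p\,y_j^{p-1}} .\tag{7}$$
By Young's inequality these are non-negative. They vanish at $x_1=-y_1$ and $x_j=y_j$, respectively. For $\mathcal B$, take $\varphi_1(x)=x$ and $\varphi_j(x)=1-x$, of price 1, with $x_1=0$ and $x_j=1$.

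Let $\nu_a=(\mu_a+z\delta_{x_a})/(1+z)$ for $a\in\{1,j\}$, and leave the other arms unchanged. Then $m(\nu_1)=m(\nu_j)$, and for $\mathcal L$ both $p$-th moments equal 1. So $\nu\in\mathcal H^K$ and (4) is an equality. Since $\varphi_a(x_a)=0$, this gives
$$\langle\varphi,\mu\rangle=(1+z)\,C(\varphi).\tag{8}$$
Also $\ell^\nu\le\log(1+z)$, so $W(\mu)\le\log(1+z_j)$.

Now let $\varphi$ be any certificate for $(1,j)$ with $\langle\varphi,\mu\rangle>0$, and put $q^j=\varphi/\langle\varphi,\mu\rangle$. For any $\nu'\in\mathcal H^K$ with $m(\nu'_j)>m(\nu'_1)$, Jensen's inequality and (4) give
$$\langle q^j\ell^{\nu'},\mu\rangle\ge-\log\langle q^ju^{\nu'},\mu\rangle\ge\log\frac{\langle\varphi,\mu\rangle}{C(\varphi)} .\tag{9}$$
For the certificate in (8), the right side is $\log(1+z_j)$. Mixing these $q^j$ with weights proportional to $1/\log(1+z_j)$ proves the upper bound on $1/W$.

For $K=2$ the two bounds agree. The formula with certificates follows from (8) and (9). For the remaining formula, every alternative $\nu'$ satisfies $W\le\max_aD_\infty(\mu_a,\nu'_a)$, and the $\nu$ above gives equality. ∎

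### B.4 Proof of Proposition 8

Both slacks tend to $s$, so the asymptotics of $W$ follow from (5).

For (c), choose a bounded $b$ with $\int b\,d\mu_2=0$ and $\int xb\,d\mu_2=1$. For small $\Delta$, the pair $(\mu_1,(1+2\Delta b)\mu_2)$ is an alternative with KL divergence $O(\Delta^2)$. Hence $V=O(\Delta^2)$, which proves (c).

Now let $p\le2$. Put $\tilde s=s$ if $p<2$, and $\tilde s=s+2\,\mathrm{Var}(\mu_2)$ if $p=2$. Fix $\theta\in(0,1)$, and set
$$y=(2\tilde s/\Delta)^{1/\epsilon},\qquad\lambda=\frac{\theta p'}{y},\qquad\gamma=\frac{\lambda}{p\,y^{p-1}},\qquad \bar x=\frac{m_1+m_2}2 .$$
Define $D_1(x)=\lambda(x-\bar x)+\gamma(|x|^p-1)$ and $D_2(x)=-\lambda(x-\bar x)+\gamma(|x|^p-1)$. Young's inequality gives $D_a\ge-\theta-o(1)$.

Every alternative has $\langle D,\nu\rangle\le0$. The variational formula for KL gives
$$\mathrm{KL}(\mu_a,\nu_a)\ge\int\log(1+D_a)\,d\mu_a-\int D_a\,d\nu_a .$$
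Taking equal weights in (1), we obtain
$$V\ge\tfrac12\langle\log(1+D),\mu\rangle=\frac{\lambda\Delta}2-\gamma(s+o(1))-\tfrac12\langle D-\log(1+D),\mu\rangle .$$

With $t=(1+|x|)/y$, we have $0\le D_a-\log(1+D_a)\le C\min(t^2,t^p)$, for a constant $C$ independent of $\Delta$. By dominated convergence, $y^p$ times the last term tends to 0 if $p<2$, and to $2\theta^2\mathrm{Var}(\mu_2)$ if $p=2$. Since $\theta^2\le\theta$,
$$V\ge\theta p'\Big(\frac\Delta{2y}-\frac{\tilde s}{p\,y^p}\Big)-o(y^{-p})=(\theta-o(1))\,(\Delta/2)^{p'}\,\tilde s^{-1/\epsilon}.$$
Let $\theta\to1$ and recall that $V\le W$. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Lemma 10

By Theorem 6, choose $q$, $r^j$ and $\varphi^j$ whose values exceed $w$ for all $j\ne1$. Replace $r^j$ by $(1-\theta)r^j+\theta q$ and $\varphi^j$ by $(1-\theta)\varphi^j$. For small $\theta>0$, the constraints still hold, the values still exceed $w$, and now $r^j\ge\theta q$. By monotone convergence, the values also exceed $w$ after the ratios $(r^j+\varphi^j)/q$ are capped at a large constant $M$.

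Let $q^N_a$ and $r^{j,N}_a$ be the averages of $q_a\circ f_a$ and $r^j_a\circ f_a$ over the cells of level $N$. Averaging preserves the integrals and the inequality $r^j\ge\theta q$. So for $N\ge\max(M,1/\theta)$ these functions and the $\varphi^j$ form a plan with leader 1, and
$$G_j\ge\int q^N\log\min\Big\{M,\ \frac{r^{j,N}+\varphi^j\circ f}{q^N}\Big\}.$$
By martingale convergence, $q^N\to q\circ f>0$ and $r^{j,N}\to r^j\circ f$, almost everywhere and in $L^1$. The logarithm lies in $[\log\theta,\log M]$ and converges almost everywhere. Hence the right side converges to the capped value, which exceeds $w$. ∎

### C.2 Proof of Lemma 11

The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) states that an empirical distribution function from $l$ samples deviates by more than $e$ in supremum norm with probability at most $2\exp(-2le^2)$. So, with probability at least $1-2KNe^{-2N}$, each $\hat\mu_{a,c}$ differs from $\mu_{a,c}$ by at most $2/N$ on every interval.

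Each $\varphi^j_a$ is convex, so the sublevel sets of $x\mapsto\log E_j(a,c,x)$ are intervals. Integrating over the levels in $[-\log N,\log N]$ gives
$$\Big|\int\log E_j\,d(\hat\mu_{a,c}-\mu_{a,c})\Big|\le\frac{4\log N}N .$$
The weights $q_a(c)/N$ sum to 1, and the claim follows. ∎

### C.3 Proof of the Sample Complexity in Theorem 9

Let the sampling rule run forever, and fix $0<w<w'<W(\mu)$. By Lemmas 10 and 11, in every sufficiently late epoch in which the event of Lemma 11 occurs, the chosen plan has $\min_{j\ne i}G_j\ge w'$. Its leader must be arm 1. Otherwise (6) and Jensen's inequality would give $G_1\le0$.

Let $k(T)$ be the epoch containing query $T$. Epoch $k$ has $K16^k+32^k$ queries, so $2^{k(T)}=\Theta(T^{1/5})$. Up to time $T$:

- step 1 accounts for $O(T^{4/5})$ queries;
- the epochs $k<k(T)/2$ account for $O(T^{1/2})$ queries;
- every increment of $Z_j$ is $O(\log T)$ in absolute value.

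With probability $1-\exp(-\Omega(T^{1/10}))$, the event of Lemma 11 occurs in all epochs between $k(T)/2$ and $k(T)$. In that case, for $j\ne1$ and large $T$, the conditional means of the increments of $Z_j$ up to time $T$ sum to at least $w'T-O(T^{4/5})$.

By the Azuma-Hoeffding inequality, $Z_j(T)$ falls below the sum of these conditional means by more than $(w'-w)T/2$ with probability $\exp(-\Omega(T/\log^2T))$. Hence
$$R:=\sum_{T\ge1}\mathbb P_f\Big(\min_{j\ne1}Z_j(T)<wT\Big)<\infty,$$
and $R$ does not depend on $\delta$.

If $T\ge\log(1/\delta)/w$ and $\tau>T$, then $\min_{j\ne1}Z_j(T)<wT$. Therefore
$$\mathbb E_f(\tau)\le\frac{\log(1/\delta)}w+1+R .$$
Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $w\uparrow W(\mu)$. Theorem 5 gives the matching lower limit. ∎

### C.4 Proof of Proposition 12

We use the lower bound for independent sampling (Garivier and Kaufmann, 2016; AJG, Sections 2 and 3). It states that a δ-correct algorithm draws on average at least $(1-2\delta)\log((1-\delta)/\delta)/V(\mu)$ samples at $\mu$.

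Given $\nu\in\mathcal H^K$ with a unique best arm, define the *lazy run* of our algorithm as follows. Each new pair $(a,\omega)$ is answered by an independent sample from $\nu_a$, and each repeated pair by its earlier answer. This is an independent sampling algorithm, and it draws at most $\tau$ samples.

Also define a random simulator by
$$g_a(\omega)=Q_a\big((N\omega+R_{a,c})\bmod1\big)\qquad\text{for }\omega\text{ in cell }c .$$
Here $Q_a$ is the quantile function of $\nu_a$, with $Q_a(0)=0$, and the $R_{a,c}$ are independent and uniform. Every realization has laws exactly $\nu$.

The run on $g$ can be coupled with the lazy run until two distinct seeds in one cell are queried for the same arm. The lazy run does not depend on $N$. So, for fixed $n$, the probability that this happens within $n$ queries tends to 0 as $N\to\infty$.

Let $N\to\infty$ and then $n\to\infty$. It follows that the lazy algorithm is δ-correct. For $\nu=\mu$, it also follows that its expected number of queries is at most $\sup_f\mathbb E_f(\tau)$. The quoted bound completes the proof. ∎

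### C.5 Proof of Proposition 13

Let $i$ maximize $\int h_a$. For a certificate $\varphi$ for $(i,j)$, put
$$\varphi^-_a(\omega)=\min\{\varphi_a(x):\ x\in I,\ |x-h_a(\omega)|\le\rho\}.$$
For each $j\ne i$, choose $\varphi$ of price at most 1 that maximizes $\int\varphi^-$, and call the maximum $1+\hat z_j$. Abstain if some $\hat z_j\le0$. Otherwise, for each $j\neq i$, draw $\lceil\log(1/\delta)/\log(1+\hat z_j)\rceil$ independent queries from the density $\varphi^-/(1+\hat z_j)$. Recommend $i$ if every output is within $\rho$ of $h$, and abstain otherwise.

Suppose that the simulator has laws $\nu$ and best arm $j\ne i$. By (4), each query made for $j$ passes with probability at most $\langle\varphi,\nu\rangle/(1+\hat z_j)\le1/(1+\hat z_j)$. So the algorithm is δ-correct.

Under the hypotheses on $f$, we have $i=1$ and all queries pass. For $\mathcal L$, consider the certificate (7). Its derivatives are bounded by $1+|x|^\epsilon$ in absolute value, and $\int(|f_a|+2)^\epsilon\le3^\epsilon$. Hence
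$$\int\varphi^-\ge\langle\varphi,\mu\rangle-4\rho(1+3^\epsilon).$$
Also $C(\varphi)\ge(y_1+y_j)/p'=\Delta_j/(p'z_j)$. Dividing by $C(\varphi)$ and using (8) gives
$$\hat z_j\ge z_j(1-c_0\rho/\Delta_j).$$
For $\mathcal B$, the certificate $(x,1-x)$ loses at most $4\rho$, which gives the same inequality. Finally, $\log(1+\theta z)\ge\theta\log(1+z)$ for $\theta\in[0,1]$. ∎

### C.6 Proof of Corollary 14

Apply the rule with $\rho=2^{-k}$ for $k=1,2,\dots$, until $|\int h_1-\int h_2|\ge(k+2)2^{-k}$. Then apply Proposition 13 with fresh randomness. Conditionally on $h$ and $\rho$, the error probability is at most $\delta$.

For $f\in\mathcal F$, the estimated gap is within $2\rho$ of $\Delta_2$, so the loop ends. At the final $k$ we have $\Delta_2\ge k2^{-k}$. Hence $k\to\infty$ as $\Delta_2\to0$, and $\rho/\Delta_2\le1/k\to0$.

Since the loop did not end at $k-1$, we have $2^k\le2(k+3)/\Delta_2$. The loop therefore uses
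$$O\big((\Delta_2^{-1}\log\Delta_2^{-1})^\beta\big)=o(\Delta_2^{-p'})$$
queries. Moreover $W\le z_2=O(\Delta_2^{p'})$, by (5) for $\mathcal L$ and by definition for $\mathcal B$. So this cost is $o(1/W)$, and Proposition 13 gives the result. ∎

## Appendix D. Proof of Theorem 15

Given $q$, put $t_a=\int q_a\,d\mu_a$. For $j\ne1$ and $x\in(m_j,m_1)$, take
$$\nu_1=\frac x{m_1}\mu_1+\Big(1-\frac x{m_1}\Big)\delta_0,\qquad\nu_j=\frac{1-x}{1-m_j}\mu_j+\frac{x-m_j}{1-m_j}\delta_1,$$
and leave the other arms unchanged. Both means equal $x$, and ties are allowed by Appendix B. Also $\ell_1^\nu\le\log(m_1/x)$ and $\ell^\nu_j\le\log((1-m_j)/(1-x))$. So $W$ is at most the stated value.

Conversely, given $t\in\Sigma_K$, take $q_1(y)=t_1y/m_1$ and $q_j(y)=t_j(1-y)/(1-m_j)$ for $j\ne1$. Let $\nu$ be an alternative, and choose $j$ and $x$ with $m(\nu_1)<x<m(\nu_j)$. Applying Jensen's inequality to each arm as in (9), and using $\ell^\nu\ge0$, we get
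$$\langle q\ell^\nu,\mu\rangle\ge t_1\log^+\frac{m_1}x+t_j\log^+\frac{1-m_j}{1-x}.$$
The right side is continuous on $(0,1)$, non-increasing for $x\le m_j$, and non-decreasing for $x\ge m_1$. It is therefore at least its infimum over $(m_j,m_1)$. ∎
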